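\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ep}{\epsilon_+}
\newcommand{\en}{\epsilon_-}

\begin{document}

\title{Inferring tree models of cancer progression at any noise level\\ with an optimal number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorems for oncotrees and for CAPRESE recover a progression tree from cross-sectional data when false positives are rare compared with the square root of the smallest event probability. We remove this restriction and determine, up to a universal constant, how many samples reconstruction takes. Our algorithm, FORTE (FOrk-Rejection Tree Extraction), recovers the directed tree whenever the false positive and false negative rates sum to less than one, and it is told neither rate. Its sample size is minimax optimal jointly in the number of events, the confidence, the smallest event probability, the largest edge probability and the two error rates. The lower bound holds for algorithms that know all these quantities, so not knowing the noise costs only a constant factor. FORTE also tolerates adversarial changes to a fraction of each column of the data, and this fraction is of optimal order. For events of probability $p$ and a fixed positive false positive rate, FORTE uses order $p^{-2}$ samples, while the CAPRESE and Chow--Liu scores need order $p^{-4}$.
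\end{abstract}

\section*{Introduction}

A tumor acquires its genomic alterations one after another, and some of them become advantageous only once others are in place. This order is seldom seen directly. Most studies examine each patient once, and record which alterations are present with an assay that misses some and falsely reports others. Two questions follow: how much error can a reconstruction of the order withstand, and how many patients does it need?

Desper \emph{et al.} \cite{desper} introduced \emph{oncogenetic trees} and proved that a maximum-weight branching recovers them from error-free data, with a sample size logarithmic in the number of events. Tsourakakis \cite{tsourakakis} characterized the error-free datasets that determine the tree. Szabo and Boucher \cite{szabo} added false positives and false negatives, at rates $\ep$ and $\en$, and gave a reconstruction theorem and a sufficient sample size under the condition
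\begin{equation}\label{eq:old}
\ep<\sqrt{p_{\min}}\,(1-\ep-\en),
\end{equation}
where $p_{\min}$ is the smallest event probability. Olde Loohuis \emph{et al.} \cite{caprese} proposed CAPRESE, which selects edges by \emph{probability raising}. Their main result (Theorem~3 and Corollary~1 there) states that it converges to the correct tree with infinitely many samples, again under \eqref{eq:old}. Richer noisy models are fitted by likelihood in \cite{gerstung,tofigh}. Infinite-sample statements without condition \eqref{eq:old} are made for later methods based on probability raising \cite{ramazzotti}, but these statements carry no sample size.

Related guarantees exist for general tree-structured distributions. Nikolakakis \emph{et al.} \cite{nikolakakis} bound the sample size of the Chow--Liu algorithm \cite{chowliu} on noisy data in terms of a gap between mutual informations, provided the gap is positive, and show that this dependence is essentially optimal in the worst case. With unknown and unequal error rates, the undirected tree can in general be recovered only up to exchanges of leaves with their neighbors \cite{katiyar,tandon,casanellas}. These results concern undirected trees, and they do not give the optimal dependence on the parameters of a progression model.

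In this paper we determine that dependence in the setting of \cite{szabo,caprese}. Suppose that there are $n$ events, that each has probability at least $p$, and that each edge has probability at most $1-\gamma$. Put
\begin{equation}\label{eq:AB}
c=1-\ep-\en,\qquad A=\frac{\ep(1-\ep)}{c^2},\qquad B=\frac{\en(1-\en)}{c^2},
\end{equation}
and
\begin{equation}\label{eq:Phi}
\Phi=\Phi(p,\gamma)=\frac{1}{p\gamma}+\frac{(A+pB)(1+A+B)}{p^2\gamma^2}.
\end{equation}
We prove that, for every $c>0$, order $\Phi\log(n/\delta)$ samples are sufficient (Theorem~\ref{th:upper}) and necessary (Theorem~\ref{th:lower}) to recover the tree with probability $1-\delta$. The upper bound survives arbitrary changes to a fraction of order $c^2p\gamma$ of each column of the data, and no larger order can be tolerated (Theorem~\ref{th:corrupt}). To our knowledge, these are the first matching bounds for this model.

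Our algorithm, FORTE, has two ingredients. The first is a \emph{polynomial identity} among the frequencies and covariances of three events that form a fork. It holds at all error rates, in the spirit of the invariants used in phylogenetics \cite{cavender}. This matters because the rates cannot always be estimated: if all events are independent, for instance, the data do not determine them. The second is a \emph{test} that rejects a fork when a data-driven confidence box is incompatible with it. The scale of the box adapts to the unknown noise and to the rarity of the events.

Finally, we show that the improvement cannot come from a finer analysis of the earlier methods. The weights used by oncotrees and by CAPRESE fail beyond \eqref{eq:old}, and the CAPRESE and Chow--Liu scores need quadratically more samples than FORTE on rare events (see Results). All proofs are in the Supplementary Materials.

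\section*{Methods}

\subsection*{Problem setting}

Let $G$ be a set of $n$ events and let $T$ be a tree on $G\cup\{\diamond\}$, directed away from the root $\diamond$. A forest on $G$ corresponds to a root with several children. We write $\pa(v)$ for the parent of $v$, and $u\prec v$ if $u$ is a proper ancestor of $v$. The edge entering $v$ carries a probability $\theta_v\in(0,1)$.

\begin{definition}[Noisy tree distribution]
Keep the edge entering each $v$ with probability $\theta_v$, independently. Let $X_v=1$ if $v$ remains connected to $\diamond$, and $X_v=0$ otherwise. Given $X$, the observations $Y_v\in\{0,1\}$, $v\in G$, are independent, with
\[
\Prob(Y_v=1\mid X)=\begin{cases}\ep&\text{if }X_v=0,\\ 1-\en&\text{if }X_v=1.\end{cases}
\]
We set $X_\diamond=Y_\diamond=1$.
\end{definition}

We assume only that $c=1-\ep-\en>0$; when $c=0$ the law of $Y$ does not depend on the tree. We write
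\[
p_v=\E X_v,\qquad q_v=\E Y_v,\qquad C_{uv}=\mathrm{Cov}(Y_u,Y_v).
\]
The data form an $s\times n$ binary matrix whose rows are independent copies of $Y$. We also allow errors that follow no model.

\begin{definition}[Corruption]
An \emph{$\eta$-corruption} of the data is a binary matrix that differs from it in at most $\eta s$ entries of each column.
\end{definition}

The changed entries may be chosen after seeing all the data, and every row may be affected. The setting of \cite{szabo,caprese} is $\eta=0$.

\paragraph{The oncotree and CAPRESE approaches.}
Oncotrees \cite{desper,szabo} maximize the product, over the edges, of the weights
\[
\omega(u,v)=\frac{\Prob(Y_u=Y_v=1)}{q_v(q_u+q_v)}.
\]
CAPRESE \cite{caprese} ranks the candidate parents $u$ of $v$ by a score which, in our notation, is
\begin{equation}\label{eq:caprese}
m_{u\to v}=\frac{(1-\lambda)\,C_{uv}}{2q_uq_v(1-q_u)+(1-2q_u)C_{uv}}+\frac{\lambda\,C_{uv}}{2q_uq_v+C_{uv}},\qquad 0\le\lambda\le1.
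\end{equation}
A final filter attaches $v$ to the root if $\omega(\diamond,v)>\omega(x,v)$ for every event $x$ more frequent than $v$.

\subsection*{Chains, forks and an invariant}

Uniform noise acts on the first two moments in a simple way. The next formulas are standard; see \cite{szabo} and, for the factorization of covariances along a tree, \cite{zwiernik}.

\begin{prop}[Moments]\label{prop:moments}
For $v\in G$ we have $q_v=\ep+cp_v$. If $u,v\in G\cup\{\diamond\}$ are distinct and $x$ is their last common ancestor, possibly one of them, then
\[
C_{uv}=c^2p_up_v\,(1/p_x-1).
\]
In particular, $C_{uv}=c^2p_v(1-p_u)$ if $u\prec v$.
\end{prop}

Hence ancestors are observed more often than their descendants, which is the temporal priority used in \cite{desper,szabo,caprese}. Once the events are ordered, reconstruction reduces to one local question: given that $v$ lies below $w$, does it lie below a particular child of $w$?

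\begin{definition}[Chains and forks]
A \emph{triple} $(w,u,v)$ of $T$ consists of distinct events $u,v\in G$ and the node $w=\pa(u)$, with $w\prec v$. It is a \emph{chain} if $u\prec v$, and a \emph{fork} otherwise. Its \emph{signature} is
\[
z=(z_1,\dots,z_6)=\big(q_w-q_u,\;\; q_u-q_v,\;\; C_{wu},\;\; C_{uv},\;\; C_{uv}-C_{wv},\;\; C_{wu}-C_{wv}\big).
\]
\end{definition}

\begin{prop}[Fork invariant]\label{prop:fork}
Let $\Psi(z)=z_1z_4z_6+z_2z_3z_5$. At all error rates, every fork satisfies
\[
z_5\le0\qquad\text{and}\qquad\Psi(z)=0.
\]
\end{prop}

For $w\ne\diamond$ the identity can be read as an additivity rule:
\[
\frac{q_w-q_v}{C_{wv}}=\frac{q_w-q_u}{C_{wu}}+\frac{q_u-q_v}{C_{uv}}.
\]
A chain has $z_5=c^2p_v(p_w-p_u)>0$, so with infinitely many samples the sign of $z_5$ would be enough. With finitely many it is a poor guide, because $z_5$ is quadratically small when the three events are rare. The invariant $\Psi$ handles that case.

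\subsection*{Performance measure}

We ask for exact recovery of all directed edges. For $p,\gamma\in(0,1)$, let $\mathcal T(n,p,\gamma)$ be the class of trees on $n$ events with $p_v\ge p$ and $\theta_v\le1-\gamma$ for all $v\in G$. Every tree belongs to such a class. Both bounds are needed, since an event that almost never occurs cannot be placed, and an event that almost always accompanies its parent cannot be ordered relative to it. We measure an algorithm by the number of samples with which it returns $T$ with probability at least $1-\delta$ for every $T$ in the class. Logarithms are natural.

\section*{Results}

\subsection*{Extracting progression trees by rejecting forks}

Group the rows of the input into $N=\lfloor s/2\rfloor$ consecutive pairs $(Y,Y')$, and put $\Delta_x=Y_x-Y'_x$. For distinct nodes $w,u,v$ define
\begin{align*}
W_1&=Y_w-Y_u,& W_3&=\tfrac12\Delta_w\Delta_u,& W_5&=\tfrac12(\Delta_u-\Delta_w)\Delta_v,\\
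W_2&=Y_u-Y_v,& W_4&=\tfrac12\Delta_u\Delta_v,& W_6&=\tfrac12\Delta_w(\Delta_u-\Delta_v).
\end{align*}
These statistics take values in $\{0,\pm\frac12,\pm1\}$, and $\E W_i=z_i$. Throughout, $\E$ refers to uncorrupted rows, and $\widehat\E$ is the average over the $N$ pairs of the possibly corrupted input.

\begin{definition}[Fork-rejection test]
Let $L=\log(24n^2/\delta)$ and $r=\sqrt{L/N}$. The \emph{radius} of a statistic $W$ is
\[
\rho(W)=3r\sqrt{\widehat\E|W|}+5r^2+25\eta .
\]
The \emph{box} of $(w,u,v)$ is the set of $x\in\mathbb R^6$ with $|x_i-\widehat\E W_i|\le\rho(W_i)$ for all $i$. The test \emph{declares a chain} if $x_5>0$ on the whole box, or if $\Psi(x)>0$ on the whole box.
\end{definition}

Since $\Psi$ is affine in each coordinate, it suffices to inspect the $64$ corners. Algorithm~\ref{alg} runs at most one test per pair of events, so it uses $O(n^2s)$ arithmetic operations, as CAPRESE does. It is not given $p$, $\gamma$, $\ep$ or $\en$.

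\begin{algorithm}[ht]
\caption{FORTE: tree reconstruction by fork rejection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the data matrix, a failure probability $\delta$, and a corruption bound $\eta\ge0$.
\STATE sort the events by decreasing $\widehat\E Y_v$, and start from the tree whose only node is $\diamond$;
\FOR{each event $v$, in this order}
\STATE set $w\gets\diamond$;
\WHILE{$w$ has a child $u$ for which the test declares $(w,u,v)$ a chain}
\STATE set $w\gets u$, for the first such child;
\ENDWHILE
\STATE add $v$ as a child of $w$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The confidence box.}
The radius is large enough to cover the true value, and it is small for a statistic that is usually zero.

\begin{prop}[Coverage]\label{prop:cover}
Let $s\ge2$, and let $W\in[-1,1]$ be a function of at most three columns of a pair of rows. With probability at least $1-4e^{-L}$, every $\eta$-corruption of the data satisfies
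\[
|\widehat\E W-\E W|\le\rho(W)\le3r\sqrt{\E|W|}+13r^2+32\eta .
\]
\end{prop}

\paragraph{The scales of a chain.}
For a chain $(w,u,v)$ put $g_u=1-p_u/p_w$ and $g_v=1-p_v/p_u$. We define scales $\sigma_i$ by the table below. Its last row follows from Proposition~\ref{prop:moments}; the column $i=1$ is used only when $w\ne\diamond$.
\begin{equation}\label{eq:scales}
\begin{array}{c|cccccc}
i&1&2&3&4&5&6\\\hline
\sigma_i&c\,p_wg_u&c\,p_ug_v&c^2p_u&c^2p_v&c^2p_vg_u&c^2p_ug_v\\
z_i/\sigma_i&1&1&1-p_w&1-p_u&p_w&1-p_w
\end{array}
\end{equation}
The next bound says that order $\Phi$ samples estimate each coordinate at its own scale.

\begin{prop}[Fluctuations of a chain]\label{prop:fluct}
Suppose all edge probabilities are at most $1-\gamma$, and let $(w,u,v)$ be a chain with $p_v\ge p$. Then
\[
\E|W_i|\le8\Phi\sigma_i^2\qquad\text{and}\qquad\sigma_i\ge c^2p\gamma\ge\frac1{2\Phi}
\]
for $i=2,\dots,6$, and also for $i=1$ if $w\ne\diamond$.
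\end{prop}

We can now state the main result.

\begin{theorem}[Finite-sample recovery]\label{th:upper}
Let $T\in\mathcal T(n,p,\gamma)$, $\ep+\en<1$ and $\delta\in(0,1)$. If
\[
s\ge5\cdot10^4\,\Phi\,\log\frac{24n^2}{\delta}\qquad\text{and}\qquad\eta\le\frac{c^2p\gamma}{2000},
\]
then, with probability at least $1-\delta$, FORTE returns $T$ on every $\eta$-corruption of the data.
\end{theorem}

In particular, asymptotic convergence holds without condition \eqref{eq:old}.

\begin{corollary}[Arbitrary uniform noise]\label{cor:all}
For every tree and all rates with $\ep+\en<1$, FORTE with $\eta=0$ and $\delta=s^{-2}$ almost surely returns the correct tree for all sufficiently large $s$.
\end{corollary}

Events that are too rare to be placed do not disturb the others.

\begin{corollary}[Rare events]\label{cor:rare}
In Theorem~\ref{th:upper}, drop the assumption that all $p_v\ge p$. With probability at least $1-2\delta$, FORTE still assigns the correct parent to every event with $p_v\ge2p$.
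\end{corollary}

\subsection*{Optimal sample size and corruption level}

Neither hypothesis of Theorem~\ref{th:upper} can be weakened by more than a constant factor. In the next two theorems $n\ge3$, $p\le1/8$, $\gamma\le1/2$ and $\ep+\en<1$ are arbitrary. The algorithm may be randomized and may know all of these parameters.

\begin{theorem}[Optimal sample size]\label{th:lower}
Let $\delta\le1/10$. If an algorithm recovers every $T\in\mathcal T(n,p,\gamma)$ from $s$ uncorrupted samples with probability at least $1-\delta$, then
\[
s\ge\frac1{180}\,\Phi\,\log\frac n\delta .
\]
\end{theorem}

\begin{theorem}[Optimal corruption level]\label{th:corrupt}
Let $\eta\ge10c^2p\gamma$. For every $s$ and every algorithm there are a tree in $\mathcal T(n,p,\gamma)$ and a randomized $\eta$-corruption for which the success probability is at most $3/5$.
\end{theorem}

The minimax sample size is therefore $\Theta(\Phi\log(n/\delta))$, with universal constants. Three special cases show what \eqref{eq:Phi} means.
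\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|l}
Noise&Order of $\Phi$\\\hline
none&$\dfrac1{p\gamma}$\\
$\ep+\en\le1/2$&$\dfrac1{p\gamma}+\dfrac{\en}{p\gamma^2}+\dfrac{\ep}{p^2\gamma^2}$\\
$\ep=\en\in[1/4,1/2)$&$\dfrac1{c^4p^2\gamma^2}$
\end{tabular}
\end{center}
At moderate noise, the cost of false positives exceeds that of equally frequent false negatives by a factor $1/p$. Noise leaves the order of the sample size unchanged exactly when $\ep=O(p\gamma)$ and $\en=O(\gamma)$, within that regime.

\subsection*{Performance of FORTE compared to oncotrees, CAPRESE and Chow--Liu}

Condition \eqref{eq:old} is a true limit of the weights $\omega$, as two events suffice to show.

\begin{prop}[Limits of the oncotree weights]\label{prop:filter}
Let $T$ be $\diamond\to u\to v$, and compute $\omega$ from the exact law of $Y$.
\begin{enumerate}
\item[(i)] If $\ep>c\sqrt{p_v}$, then $\omega(\diamond,v)>\omega(u,v)$.
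\item[(ii)] If $\ep=0$, then $\omega(\diamond,v)>\omega(u,v)$ if and only if $\en p_v>1-p_u$.
\end{enumerate}
Whenever $\omega(\diamond,v)>\omega(u,v)$, the tree $T$ does not have maximum weight, and CAPRESE does not return it for any $\lambda$.
\end{prop}

Part (ii) also shows that Corollary~1 of \cite{caprese} needs an amendment. The values $\theta_u=0.95$, $\theta_v=0.8$, $\ep=0$ and $\en=0.1$ satisfy \eqref{eq:old}, yet the filter removes the edge $u\to v$. As the proof shows, \eqref{eq:old} is the exact condition for this tree if the root, too, is treated as subject to false negatives.

Repairing the filter would not close the gap in sample size. Fix $\ep>0$ and $\en$. Call a score $S(q_u,q_v,C_{uv})$ \emph{regular} if it is twice continuously differentiable near $(\ep,\ep,0)$, vanishes when the covariance is zero, and has a positive derivative in the covariance at $(\ep,\ep,0)$. Let $\widehat S_{uv}$ be its value at the empirical frequencies and covariance of the $s$ rows.

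\begin{prop}[Limits of pairwise scores]\label{prop:scores}
Let $T$ be $\diamond\to w\to u\to v$ with $(p_w,p_u,p_v)=(4p,2p,p)$. Let $p\to0$, with $sp^2\to\infty$ and $sp^4\to0$. For every regular score,
\[
\Prob(\widehat S_{wv}>\widehat S_{uv})\to1/2 .
\]
Consequently, CAPRESE with any fixed $\lambda$ and the Chow--Liu algorithm each fail with probability at least $1/2-o(1)$. FORTE, with $\eta=0$ and $\delta=1/(sp^2)$, succeeds with probability tending to $1$.
\end{prop}

\section*{Discussion}

We have determined the minimax sample size for reconstructing an oncogenetic tree under uniform noise, at all error rates with $\ep+\en<1$. One algorithm attains it without knowing the rates or the parameters of the tree, and it withstands a level of arbitrary corruption of optimal order. The gain over pairwise scores comes from comparing three events at once, through an identity from which the error rates cancel.

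The results are theoretical. We have not optimized the constants or run experiments, and the radii are likely to be conservative at present cohort sizes; calibrating them by the bootstrap is a natural next step. The error rates are common to all events, apart from deviations that fit within the corruption budget. It remains to find the optimal sample size for conjunctive models with several parents per event \cite{gerstung}, and to decide whether unknown noise costs only a constant factor there as well.

\begin{thebibliography}{99}
\bibitem{desper} R.~Desper, F.~Jiang, O.-P.~Kallioniemi, H.~Moch, C.~H.~Papadimitriou and A.~A.~Sch\"affer, ``Inferring tree models for oncogenesis from comparative genome hybridization data,'' \emph{J. Comput. Biol.}, vol.~6, pp.~37--51, 1999.
\bibitem{tsourakakis} C.~E.~Tsourakakis, ``Perfect reconstruction of oncogenetic trees,'' arXiv:1201.4618, 2012.
\bibitem{szabo} A.~Szabo and K.~Boucher, ``Estimating an oncogenetic tree when false negatives and positives are present,'' \emph{Math. Biosci.}, vol.~176, pp.~219--236, 2002.
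\bibitem{caprese} L.~Olde Loohuis, G.~Caravagna, A.~Graudenzi, D.~Ramazzotti, G.~Mauri, M.~Antoniotti and B.~Mishra, ``Inferring tree causal models of cancer progression with probability raising,'' \emph{PLoS ONE}, vol.~9, e108358, 2014; arXiv:1311.6293.
\bibitem{gerstung} M.~Gerstung, M.~Baudis, H.~Moch and N.~Beerenwinkel, ``Quantifying cancer progression with conjunctive Bayesian networks,'' \emph{Bioinformatics}, vol.~25, pp.~2809--2815, 2009.
\bibitem{tofigh} A.~Tofigh, E.~Sj\"olund, M.~H\"oglund and J.~Lagergren, ``A global structural EM algorithm for a model of cancer progression,'' in \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{ramazzotti} D.~Ramazzotti, ``A model of selective advantage for the efficient inference of cancer clonal evolution,'' arXiv:1602.07614, 2016.
\bibitem{nikolakakis} K.~E.~Nikolakakis, D.~S.~Kalogerias and A.~D.~Sarwate, ``Optimal rates for learning hidden tree structures,'' arXiv:1909.09596, 2019.
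\bibitem{chowliu} C.~K.~Chow and C.~N.~Liu, ``Approximating discrete probability distributions with dependence trees,'' \emph{IEEE Trans. Inform. Theory}, vol.~14, pp.~462--467, 1968.
\bibitem{katiyar} A.~Katiyar, V.~Shah and C.~Caramanis, ``Robust estimation of tree structured Ising models,'' arXiv:2006.05601, 2020.
\bibitem{tandon} A.~Tandon, A.~H.~J.~Yuan and V.~Y.~F.~Tan, ``SGA: a robust algorithm for partial recovery of tree-structured graphical models with noisy samples,'' arXiv:2101.08917, 2021.
\bibitem{casanellas} M.~Casanellas, M.~Garrote-L\'opez and P.~Zwiernik, ``Robust estimation of tree structured models,'' arXiv:2102.05472, 2021.
\bibitem{cavender} J.~A.~Cavender and J.~Felsenstein, ``Invariants of phylogenies in a simple case with discrete states,'' \emph{J. Classification}, vol.~4, pp.~57--71, 1987.
\bibitem{zwiernik} P.~Zwiernik and J.~Q.~Smith, ``Tree cumulants and the geometry of binary tree models,'' arXiv:1004.4360, 2010.
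\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{okamoto} M.~Okamoto, ``Some inequalities relating to the partial sum of binomial probabilities,'' \emph{Ann. Inst. Statist. Math.}, vol.~10, pp.~29--35, 1959.
\end{thebibliography}

\appendix
\section{Supplementary Materials}
\subsection{Proofs}

\paragraph{Proof of Proposition \ref{prop:moments} (Moments).}
\begin{proof}
For $v\in G$ we have $\E[Y_v\mid X]=\ep+cX_v$, which gives $q_v$. Conditional independence then gives $C_{uv}=c^2\,\mathrm{Cov}(X_u,X_v)$; both sides are zero if one node is the root. The paths from $\diamond$ to $u$ and to $v$ share exactly the path to $x$, so $\E X_uX_v=p_up_v/p_x$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:fork} (Fork invariant).}
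\begin{proof}
In a fork, $w$ is the last common ancestor of each of the three pairs. If $w=\diamond$, the three covariances vanish and the claim follows. Otherwise put $a=p_u/p_w$, $b=p_v/p_w$ and $K=c^2p_w(1-p_w)$. By Proposition~\ref{prop:moments}, $C_{wu}=Ka$, $C_{wv}=Kb$ and $C_{uv}=Kab$. Hence
\[
z=\big(cp_w(1-a),\;\;cp_w(a-b),\;\;Ka,\;\;Kab,\;\;-Kb(1-a),\;\;K(a-b)\big).
\]
Thus $z_5\le0$, and $z_1z_4z_6=cp_wK^2ab(1-a)(a-b)=-z_2z_3z_5$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:cover} (Coverage).}
\begin{proof}
Let $\bar\mu$ be the average of $N$ independent variables in $[0,1]$ with mean $\mu$. By \cite[Theorem~1]{hoeffding}, the probability that $\bar\mu\ge x$ (for $x\ge\mu$), or that $\bar\mu\le x$ (for $x\le\mu$), is at most $e^{-N\,\mathrm{kl}(x,\mu)}$, where $\mathrm{kl}$ is the Kullback--Leibler divergence between Bernoulli laws. This divergence dominates the squared Hellinger distance \cite[Lemma~2.4]{tsybakov}, so $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$. We obtain a square-root bound of the type given in \cite{okamoto}:
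\[
\Prob\big(|\sqrt{\bar\mu}-\sqrt\mu|>r\big)\le2e^{-Nr^2}=2e^{-L}.
\]

Apply this to the positive and negative parts of $W$ on the uncorrupted data. Write $\mu_\pm$ for their means and $\bar\mu_\pm$ for their averages. With probability at least $1-4e^{-L}$ we have $|\sqrt{\bar\mu_\pm}-\sqrt{\mu_\pm}|\le r$ for both signs. On this event $|\bar\mu_\pm-\mu_\pm|\le2r\sqrt{\bar\mu_\pm}+r^2$. With $\bar W=\bar\mu_+-\bar\mu_-$ and $\bar M=\bar\mu_++\bar\mu_-$, it follows that
\[
|\bar W-\E W|\le3r\sqrt{\bar M}+2r^2,\qquad \sqrt{\bar M}\le\sqrt{\E|W|}+\sqrt2\,r .
\]
The first bound uses the Cauchy--Schwarz inequality, and the second the triangle inequality in $\mathbb R^2$.

A corruption changes $W$ on at most $3\eta s\le9\eta N$ pairs. Writing $\widehat M=\widehat\E|W|$, we get $|\widehat\E W-\bar W|\le18\eta$ and $|\widehat M^{1/2}-\bar M^{1/2}|\le3\sqrt\eta$. Since $9r\sqrt\eta\le3r^2+7\eta$,
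\begin{align*}
|\widehat\E W-\E W|&\le3r\widehat M^{1/2}+9r\sqrt\eta+2r^2+18\eta\le\rho(W),\\
\rho(W)&\le3r\big(\sqrt{\E|W|}+\sqrt2\,r+3\sqrt\eta\big)+5r^2+25\eta\le3r\sqrt{\E|W|}+13r^2+32\eta .\qedhere
\end{align*}
\end{proof}

\paragraph{Proof of Proposition \ref{prop:fluct} (Fluctuations of a chain).}
\begin{proof}
Put $R=1+A+B$ and $V(t)=(A+tB)R$. Then
\[
\Phi(t,g)=\frac{tg+V(t)}{(tg)^2},
\]
and this is decreasing in both arguments. By \eqref{eq:scales}, $\sigma_i=c\,tg$ for $i\le2$ and $\sigma_i=c^2tg$ for $i\ge3$, where for $i=1,\dots,6$ the pair $(t,g)$ is
\[
(p_w,g_u),\quad(p_u,g_v),\quad(p_u,1),\quad(p_v,1),\quad(p_v,g_u),\quad(p_u,g_v).
\]
In each case $t\ge p$ and $g\ge\gamma$. So $\sigma_i\ge c^2p\gamma$ and $\Phi(t,g)\le\Phi$.

Since $1-\ep\ge c$ and $1-\en\ge c$, we have $1/c=1+\ep/c+\en/c\le R$. Also $R^2=1+(A+B)(1+R)\le1+2(A+B)R$. Therefore
\begin{equation}\label{eq:range}
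\frac{p\gamma}{c^2}\le p\gamma+2p\gamma(A+B)R\le p\gamma+2V(p),\qquad\text{and so}\qquad c^2p\gamma\ge\frac1{2\Phi}.
\end{equation}

As $W_i$ takes values in $\{0,\pm\frac12,\pm1\}$, we have $|W_i|\le2W_i^2$. It remains to prove that $\E W_i^2\le4\Phi(t,g)\sigma_i^2$. For $x\in G$ let
\[
\tau_x=c^{-2}\,\mathrm{Var}(Y_x\mid X)=A(1-X_x)+BX_x,
\]
and let $\tau_\diamond=0$. Then $\tau_x\le A+B$ and $\E\tau_x\le A+p_xB$.

\emph{The cases $i=1,2$.} Here $W_i=Y_x-Y_y$ for events $x\prec y$ in $G$ with $p_x=t$ and $p_x-p_y=tg$. Hence
\[
\E W_i^2=c^2\,\E\big[(X_x-X_y)^2+\tau_x+\tau_y\big]\le c^2\big(tg+2(A+tB)\big)\le2\Phi(t,g)\sigma_i^2 .
\]

\emph{The cases $i\ge3$.} Write $W_i=\frac12F_1F_2$, with the factors in the order in which they appear in the definition of $W_i$. They involve disjoint sets of nodes, so they are independent given the latent rows $(X,X')$. Let $c\zeta_j$ and $c^2\nu_j$ be the conditional mean and variance of $F_j$. Thus $\zeta_j$ is $F_j$ with $(X,X')$ in place of $(Y,Y')$.

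Since $X_w\ge X_u\ge X_v$, both $\zeta_j$ lie in $\{-1,0,1\}$. Each factor involves at most four entries, and every event in $F_2$ has probability at most $t$. Hence
\[
\nu_1\le4(A+B),\qquad\E\nu_2\le4(A+tB),\qquad\E\zeta_2^2\le2t .
\]
Moreover $\E\zeta_1^2\zeta_2^2\le2tg$, for the following reasons.
\begin{itemize}
\item For $i=3,4$ we have $g=1$, and $\E\zeta_2^2\le2t$.
\item For $i=6$ we have $\E\zeta_2^2\le2(p_u-p_v)=2tg$.
\item For $i=5$, a nonzero product requires a row with $X_w-X_u=1$ and a row with $X_v=1$. These are different rows, because $u\prec v$. The probability is thus at most $2p_v(p_w-p_u)\le2p_vg_u=2tg$.
\end{itemize}
Using $t(A+B)\le A+tB$, we conclude that
\begin{align*}
4c^{-4}\,\E W_i^2&=\E\big[(\zeta_1^2+\nu_1)(\zeta_2^2+\nu_2)\big]\\
&\le2tg+8t(A+B)+4\big(1+4(A+B)\big)(A+tB)\\
&\le2tg+16V(t).
\end{align*}
So $\E W_i^2\le4c^4(tg+V(t))=4\Phi(t,g)\sigma_i^2$.
\end{proof}

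\paragraph{Proof of Theorem \ref{th:upper} (Finite-sample recovery).}
\begin{proof}
A triple of $T$ is determined by $(u,v)$, so there are fewer than $n^2$ triples. With probability at least $1-24n^2e^{-L}=1-\delta$, the conclusion of Proposition~\ref{prop:cover} holds for the six statistics of all of them. We work on this event and fix any $\eta$-corruption.

The hypothesis on $s$ gives $N\ge0.4s\ge2\cdot10^4\,\Phi L$, that is, $r^2\le1/(2\cdot10^4\,\Phi)$. Suppose a statistic $W$ satisfies the conclusion of Proposition~\ref{prop:cover}, and $\E|W|\le8\Phi\sigma^2$ for some $\sigma\ge c^2p\gamma$. Then $1/\Phi\le2\sigma$ by \eqref{eq:range}, and $\eta\le\sigma/2000$, so
\begin{equation}\label{eq:small}
\rho(W)\le(0.06+0.0013+0.016)\,\sigma\le\sigma/12 .
\end{equation}

\emph{No fork is declared a chain.} Its box contains its signature $z$. By Proposition~\ref{prop:fork}, $z_5\le0$ and $\Psi(z)=0$, so both conditions of the test fail.

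\emph{Every chain is declared a chain.} By Proposition~\ref{prop:fluct} and \eqref{eq:small}, each point $x$ of its box satisfies
\[
|x_i-z_i|\le2\rho(W_i)\le\sigma_i/6
\]
for $i\ge2$, and for $i=1$ if $w\ne\diamond$. If $p_w>1/6$, then \eqref{eq:scales} gives $x_5\ge(p_w-1/6)\sigma_5>0$ on the whole box. If $p_w\le1/6$, then $w\ne\diamond$ and $p_u\le1/6$, and \eqref{eq:scales} gives
\[
\frac{x_1}{\sigma_1},\frac{x_2}{\sigma_2}\in\Big[\frac56,\frac76\Big],\qquad
\frac{x_3}{\sigma_3},\frac{x_4}{\sigma_4},\frac{x_6}{\sigma_6}\in\Big[\frac23,\frac76\Big],\qquad
\frac{x_5}{\sigma_5}\ge-\frac16 .
\]
Since $\sigma_2\sigma_3\sigma_5=(p_u/p_w)\,\sigma_1\sigma_4\sigma_6\le\sigma_1\sigma_4\sigma_6$, on the whole box we have
\[
\Psi(x)\ge\sigma_1\sigma_4\sigma_6\left[\frac56\Big(\frac23\Big)^2-\frac16\Big(\frac76\Big)^2\right]=\frac{31}{216}\,\sigma_1\sigma_4\sigma_6>0 .
\]

\emph{Parents are inserted before their children.} If $u=\pa(v)\ne\diamond$, then $(\pa(u),u,v)$ is a chain. Hence $\widehat\E Y_u-\widehat\E Y_v=\widehat\E W_2\ge\frac{11}{12}\sigma_2>0$.

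\emph{Every insertion is correct.} Assume inductively that all events inserted before $v$ have received their true parents. All ancestors of $v$ are already present. Suppose the search for $v$ is at a node $w\prec v$, as it is at the start. Each current child $u$ of $w$ gives a triple $(w,u,v)$ of $T$. If $w\ne\pa(v)$, exactly one of these triples is a chain, and the search moves to the next node on the path to $v$. If $w=\pa(v)$, all of them are forks, and $v$ is attached to $w$. This completes the induction.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:all} (Arbitrary uniform noise).}
\begin{proof}
Take $p=\min_vp_v$ and $\gamma=1-\max_v\theta_v$. Theorem~\ref{th:upper} applies for all large $s$. The failure probabilities $s^{-2}$ are summable, so the Borel--Cantelli lemma gives the claim.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:rare} (Rare events).}
\begin{proof}
Add to the event in the proof of Theorem~\ref{th:upper} the conclusion of Proposition~\ref{prop:cover} for $W=Y_v-Y_x$, for all events with $p_v\ge2p$ and $p_x<p$. This costs probability at most $4n^2e^{-L}\le\delta$. For such a pair put $t=p_v/2\ge p$ and $\sigma=ct$. Then $\E W\ge\sigma$ and $p_v+p_x\le3t$, so, with $V$ as in the proof of Proposition~\ref{prop:fluct},
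\[
\E|W|=\E W^2\le c^2(3t+2A+3tB)\le3c^2\big(t+V(t)\big)=3\Phi(t,1)\sigma^2\le8\Phi\sigma^2 .
\]
By \eqref{eq:small}, $\widehat\E W>0$, so $v$ is inserted before $x$. Hence every event inserted up to the last one with $p_v\ge2p$ has probability at least $p$. Proposition~\ref{prop:fluct} applies to all chains ending at those events, and the proof of Theorem~\ref{th:upper} shows that they are inserted correctly. Later insertions do not change their parents.
\end{proof}

\paragraph{Proof of Theorem \ref{th:lower} (Optimal sample size).}
\begin{proof}
We apply Le Cam's two-point method \cite[Chapter~2]{tsybakov} on independent blocks of events. For laws $P,Q$ on a finite set, let
\[
H(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},
\]
where terms with $P(y)=Q(y)=0$ are omitted. We construct three pairs of distinct trees. In the $j$-th pair, $P$ and $Q$ denote the laws of the observations and $H_j=H(P,Q)$. All these trees obey the bounds of the class, because $p/(1-\gamma)\le1/4$ and $p/(1-\gamma)^2\le1/2\le1-\gamma$. Put
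\[
V_1=A+pB,\qquad V_2=p\gamma+B(A+pB),\qquad V_3=\begin{cases}A^2&\text{if }A\ge1,\\0&\text{otherwise.}\end{cases}
\]

\emph{Pair 1: the direction of an edge.} Let $P$ come from $\diamond\to u\to v$ with $p_u=p/(1-\gamma)$ and $p_v=p$. Let $Q$ come from exchanging $u$ and $v$. The laws agree at $(0,0)$ and $(1,1)$. At the other two outcomes they differ by $c(p_u-p_v)\le2cp\gamma$. The latent states $(0,0)$ and $(1,1)$ have probabilities at least $3/4$ and $p$, so both laws give each of these two outcomes probability at least $\frac34c^2V_1$. Hence
\[
V_1H_1\le\tfrac{16}3\,p^2\gamma^2 .
\]

\emph{Pair 2: the presence of an edge.} Let $P$ come from $\diamond\to u\to v$ with $p_u=1-\gamma$ and $p_v=p$. Let $Q$ come from attaching both events to the root with the same marginals. Then $Q$ is the product of the marginals of $P$, and $|P-Q|=c^2p\gamma$ at all four outcomes, by Proposition~\ref{prop:moments}. Therefore
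\[
H_2\le\sum_y\frac{(c^2p\gamma)^2}{Q(y)}=\frac{c^4p^2\gamma^2}{\mathrm{Var}(Y_u)\mathrm{Var}(Y_v)}.
\]
Now $c^{-2}\mathrm{Var}(Y_x)=p_x(1-p_x)+(1-p_x)A+p_xB$. This is at least $\frac12(\gamma+B)$ for $x=u$, and at least $\frac78(p+A+pB)$ for $x=v$. The product is at least $\frac7{16}V_2$, so
\[
V_2H_2\le\tfrac{16}7\,p^2\gamma^2 .
\]

\emph{Pair 3: a chain against a fork.} Let $p_w=p/(1-\gamma)^2$, $p_u=p/(1-\gamma)$ and $p_v=p$. Let $P$ come from $\diamond\to w\to u\to v$. Let $Q$ come from attaching $v$ to $w$ instead, with the same marginals. We claim that
\[
V_3H_3\le2p^2\gamma^2 .
\]
We may assume $A\ge1$. Let $f_0$ and $f_1$ be the laws of an observed entry whose latent value is $0$ and $1$, respectively. Given $X_w=0$, both models have law $f_0^{\otimes3}$, so $P+Q\ge2(1-p_w)f_0^{\otimes3}\ge f_0^{\otimes3}$. Given $X_w=1$, the pair $(Y_u,Y_v)$ is independent of $Y_w$ and has the same marginals in both models. Its covariance is $c^2\gamma(1-\gamma)^2$ in the chain and $0$ in the fork. Thus $|P(y)-Q(y)|=c^2p\gamma f_1(y_w)$. Since $\sum f_1^2/f_0=1+1/A$ and $\sum1/f_0=1/(c^2A)$, we get
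\[
H_3\le\frac{p^2\gamma^2(1+1/A)}{A^2},
\]
which proves the claim.

\emph{The hardest pair.} Fix a pair that attains $H=\min_jH_j$. Since $A^2\le V_1+V_3$ and $pAB\le V_2$,
\[
p^2\gamma^2\Phi=V_1+V_2+A^2+pAB\le2V_1+2V_2+V_3 .
\]
Hence $H\Phi\le\frac{32}3+\frac{32}7+2<18$. Also $H\le H_2\le\frac{16}7p\gamma<1$. It follows that
\[
\sum_y\sqrt{P(y)Q(y)}=1-H/2\ge e^{-H}\ge e^{-18/\Phi}.
\]
Let $\kappa=\frac12\sum\min(P^{\otimes s},Q^{\otimes s})$. By the Cauchy--Schwarz inequality and $\sum\max(P^{\otimes s},Q^{\otimes s})\le2$,
\[
\kappa\ge\frac14\Big(\sum_y\sqrt{P(y)Q(y)}\Big)^{2s}\ge\frac14e^{-36s/\Phi}.
\]

\emph{Many blocks.} Take $k=\lfloor n/3\rfloor\ge n/5$ disjoint blocks of three events. On each block place one of the two trees of the chosen pair, independently and uniformly, with the root shared. Attach all unused events to the root with edge probability $1/2$. This gives $2^k$ distinct trees in $\mathcal T(n,p,\gamma)$.

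Both the prior and the likelihood factor over the blocks. The largest possible probability of identifying the tree is therefore
\[
\Big(\frac12\sum\max(P^{\otimes s},Q^{\otimes s})\Big)^k=(1-\kappa)^k\le e^{-k\kappa}.
\]
This must be at least $1-\delta$, so $k\kappa\le-\log(1-\delta)\le10\delta/9$. Hence $36s/\Phi\ge\log\xi$, where $\xi=9k/(40\delta)\ge9/4$. Finally $n/\delta\le\frac{200}9\xi\le\xi^5$, because $(9/4)^4>200/9$. So $180s/\Phi\ge\log(n/\delta)$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:corrupt} (Optimal corruption level).}
\begin{proof}
Use Pair 2 above, with the other events attached to the root with edge probability $1/2$. The total variation distance between $P$ and $Q$ is $2c^2p\gamma\le\eta/5$. Given data from $P$, the adversary draws data from $Q$, row by row, through a maximal coupling. It substitutes the new data if at most $\eta s$ rows differ, and otherwise changes nothing. By Markov's inequality it substitutes with probability at least $4/5$.

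The corrupted data from the first tree are thus within total variation distance $1/5$ of uncorrupted data from the second. The trees are distinct, so the two success probabilities sum to at most $6/5$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:filter} (Limits of the oncotree weights).}
\begin{proof}
For any $h>0$, clearing denominators shows that $\omega(u,v)-h/(h+q_v)$ has the sign of
\[
D(h)=C_{uv}(h+q_v)-q_v^2(h-q_u).
\]
The value $h=1$ gives the weight $\omega(\diamond,v)$. The value $h=1-\en$ gives the weight of a root that is subject to false negatives.

For (i), take $h=1-\en=\ep+c$. Then $h-q_u=c(1-p_u)>0$ and $C_{uv}=(q_v-\ep)(h-q_u)$, so
\[
D(h)=(h-q_u)(cq_v-\ep h)=(h-q_u)(c^2p_v-\ep^2).
\]
This is positive exactly under \eqref{eq:old}. If $\ep>c\sqrt{p_v}$ it is negative, and $\omega(u,v)<h/(h+q_v)\le\omega(\diamond,v)$.

For (ii), $\ep=0$ gives $q_u=cp_u$ and $q_v=cp_v$, and hence $D(1)=c^2p_v(1-p_u-\en p_v)$.

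Finally, if $\omega(\diamond,v)>\omega(u,v)$, then attaching $v$ to the root increases the weight of the tree. The filter of CAPRESE also removes $u\to v$, since $u$ is the only event more frequent than $v$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:scores} (Limits of pairwise scores).}
\begin{proof}
We have $q_w-q_u=2cp$, $C_{uv}=c^2p(1-2p)$ and $C_{wv}=c^2p(1-4p)$. The empirical frequencies $\hat q$ and covariances $\widehat C$ have errors $O_P(s^{-1/2})=o_P(p)$. So, with probability tending to one, $\hat q_w>\hat q_u>\hat q_v$ and $\widehat C_{uv},\widehat C_{wv}>0$. In particular, both $u$ and $w$ are candidate parents of $v$.

Since $S(x,y,0)=0$, the derivative of $S(x,y,C)$ in $x$ is $O(|C|)$ near $(\ep,\ep,0)$. Let $d>0$ be its derivative in $C$ at that point. Changing first the covariance and then the frequency, the mean value theorem gives
\[
\widehat S_{uv}-\widehat S_{wv}=(d+o_P(1))\,(\widehat C_{uv}-\widehat C_{wv})+O_P(p^2).
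\]
Up to an error $O_P(1/s)$, the difference $\widehat C_{uv}-\widehat C_{wv}$ is the average of $s$ independent copies of the bounded variable $(Y_u-Y_w-q_u+q_w)(Y_v-q_v)$. This variable has mean $2c^2p^2$. Its variance tends to $2\ep^2(1-\ep)^2>0$, because the three observations converge in law to independent Bernoulli$(\ep)$ variables. Since $\sqrt s\,p^2\to0$, the Lindeberg central limit theorem shows that $\sqrt s\,(\widehat S_{uv}-\widehat S_{wv})$ converges to a centered, nondegenerate normal law. This proves the first claim.

The score \eqref{eq:caprese} is regular by inspection, and CAPRESE does not select $u\to v$ when $w$ has the higher score.

The mutual information of two binary variables with means $x,y$ and covariance $C$ is analytic near $(\ep,\ep,0)$. At $C=0$ it vanishes together with its first derivative in $C$, and its second derivative is $1/(x(1-x)y(1-y))$. It therefore equals $C^2J(x,y,C)$ with $J$ analytic and positive, which is the square of the regular score $C\sqrt J$. Both empirical covariances are positive with probability tending to one. So, with probability tending to $1/2$, the pair $\{w,v\}$ has a larger empirical mutual information than $\{u,v\}$. In that case the true path is not a maximum spanning tree, and the Chow--Liu algorithm fails.

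Finally, $T\in\mathcal T(3,p,1/2)$ for $p\le1/8$, and $\Phi=O(p^{-2})$. With $\delta=1/(sp^2)$ we have $\Phi L=O(p^{-2}\log(sp^2))=o(s)$, so Theorem~\ref{th:upper} applies to FORTE.
\end{proof}

\end{document}
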